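# The Cost in Clients of Not Knowing the Best Decay Coefficients in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—When only $M$ of $N$ clients join a round, the server can reduce the aggregation variance by reusing cached updates, scaled by decay coefficients. The best coefficients depend on updates that the server never receives. We ask how many extra clients are needed to do as well as an unbiased oracle that is told these coefficients. We assume that the server chooses the cohort, that every chosen client responds, and that the $k$ coefficients enter linearly. The updates are arbitrary vectors. The cost is governed by a leverage sum $\rho\in[1,k]$ that can be computed from the cache. We give an unbiased aggregator that matches the oracle's variance on every input, with $O(\rho\ln(ek/\rho))$ extra clients in expectation. For $\rho\ge3$ and $N\ge2Mk$, this order is optimal in the worst case over caches. In particular, a separate coefficient for each of $d$ model parameters costs only $O(\ln(ed))$ clients when the standardized cache entries are bounded. For $M\ge3$, a second algorithm needs at most $3k+4$ extra clients, and hence at most seven for the single coefficient of FedALL.**

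***Index Terms*—Client selection, federated learning, partial participation, variance reduction.**

## I. Introduction

Federated learning trains one model from updates that many clients compute on their own data [2]. In a typical round, the server hears from a small cohort and must estimate the average update of the whole population. When the clients hold different data, this estimate can have a large variance.

There are two common remedies. One is to choose the cohort carefully. The other is to keep the last update $y_i$ of each client $i$ and use it to predict the current update $x_i$ [3], [4]. Since $y_i$ may be stale, FedALL [1] multiplies it by a decay coefficient. Its authors minimize the variance of $x_i-\alpha y_i$ across clients and obtain

$$\alpha^*=\frac{\mathrm{TrCov}(x_i,y_i)}{\mathrm{TrVar}(y_i)}.\tag{1}$$

This formula needs the current updates of all clients. They therefore replace it by a cohort estimate, which they describe as unstable, or by a heuristic power law.

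Richer forms of decay make the difficulty worse. The best coefficient may depend on the age of an update, on the layer, or on the individual parameter. The number of unknown coefficients can then far exceed the number of clients.

In this article, we ask *how many more clients the server must select, within the same round, to obtain the variance that it would have had with the best coefficients*. The direct approach fits $k$ coefficients on a pilot sample and then draws a new cohort. Optimal active regression reaches relative error $\epsilon$ with $O(k/\epsilon)$ samples [9], [10], and the cohort must grow by $\epsilon M$ to compensate. The total cost is $O(k+\sqrt{kM})$ extra clients. This grows with $M$ and is useless when $k\ge N$.

We make three contributions. *First*, we reduce the expected cost to $O(\rho\ln(ek/\rho))$, where $\rho$ sums the largest leverage of each client. This bound does not depend on $M$, and it can be logarithmic in $k$ because one vector update carries information about many coefficients. *Second*, we prove a worst-case lower bound of the same order for large populations. *Third*, for few coefficients and $M\ge3$, we give an algorithm whose cohort never exceeds $M+3k+4$. Both algorithms require that the server can select any client and that the selected clients respond.

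## II. Related Work

### A. Cached Updates and Client Selection

MIFA [3] substitutes cached updates for missing ones, and FedVARP [4] uses them as control variates. FedStale [5] interpolates between FedAvg and FedVARP with a tuned coefficient. FedSteer [6] corrects stale updates by projection. Optimal client sampling [7] chooses inclusion probabilities from the norms of the current updates. Outside federated learning, Yin *et al.* [8] study coordinatewise optimal coefficients for SVRG. None of these methods is shown to attain the variance of the best coefficients for arbitrary updates.

### B. Variance Reduction With Estimated Coefficients

Unbiased regression estimators go back at least to Mickey [11]. Recent finite-sample analyses [12], [13] keep the sampling design fixed, and their bounds contain correction terms that depend on the covariates. The Gram–Schmidt walk [14] changes the design and is compared with a ridge-penalized fit.

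For scalar data, the Ermakov–Zolotukhin rule [15] answers our question for $M=1$. Least-squares cubature [16] and volume sampling [17] give related bounds with more nodes. Scalar data always have $\rho=k$, so the logarithmic regime studied here has no scalar counterpart.

We borrow several techniques. Algorithm 1 uses cross-fitting [18], a residual correction step as in [19], and the intrinsic-dimension argument of [20, Ch. 7]. Algorithm 2 follows the pattern of reverse iterative volume sampling [21] and of martingale balancing [22], with matrix weights. The lower bound adapts the classical integrality-gap example for set cover [23, Ch. 13].

## III. Problem Setup and Proposed Algorithms

We first define the oracle and then describe the two algorithms.

### A. Problem Setup

Fix one round, let $1\le M<N$, and put $p=M/N$. The updates $x_1,\dots,x_N\in\mathbb R^d$ are unknown and do not depend on who is selected. Any randomness in local training is conditioned on. The target is their mean $\bar x$. We write $\mathrm{TrVar}(z_i)=\frac1N\sum_i\|z_i-\bar z\|^2$. Matrix norms without a subscript are spectral norms.

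A *decay model* predicts $x_i$ by $Y_i\theta$. The matrices $Y_i\in\mathbb R^{d\times k}$ are computed from the cache, and $\theta\in\mathbb R^k$ holds the coefficients. The oracle draws a uniform set $S$ of $M$ clients and returns

$$\frac1M\sum_{i\in S}(x_i-Y_i\theta)+\frac1N\sum_{i=1}^NY_i\theta\tag{2}$$

with the best $\theta$. It is unbiased, and its variance is

$$V^*(x)=\frac{N-M}{M(N-1)}\min_\theta\mathrm{TrVar}(x_i-Y_i\theta).\tag{3}$$

For $Y_i=y_i$, the minimizer is (1). For a fixed coefficient, the FedALL aggregate has the same random part as (2), up to a scale factor that introduces bias. We compare with the unbiased form.

*Definition 1:* A *rule* draws a cohort before seeing any current update. It then computes $\hat x$ from the cache, its own random choices, and the updates of the cohort. It *matches the oracle* if, for every $x$,

$$\mathbb E\hat x=\bar x\qquad\text{and}\qquad\mathbb E\|\hat x-\bar x\|^2\le V^*(x).$$

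Centering the $Y_i$, removing redundant coefficients, and changing the basis do not affect (3). We may therefore assume that

$$\sum_iY_i=0,\qquad\sum_iY_i^\top Y_i=I_k.$$

If $k=0$, FedAvg already matches the oracle, so let $k\ge1$. The *leverage sum* is

$$\rho=\sum_{i=1}^N\|Y_i\|^2.\tag{4}$$

Comparing with the norm and the trace of $I_k$ gives $1\le\rho\le k$.

FedALL has $k=\rho=1$. The *coordinatewise model* gives each coordinate of $y_i$ its own coefficient. It has $k\le d$ and $\rho=\frac1N\sum_i\max_c\zeta_{ic}^2$, where $\zeta_{ic}$ is $y_{ic}$ standardized across clients. Coordinates that are constant across clients are omitted.

### B. Cross-Fitted Aggregation

Algorithm 1 splits the clients into two groups and corrects each group with coefficients fitted on the other. The sampled clients thus serve both for fitting and for averaging. A few more clients are added to cover the directions that the sample misses.

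We append an intercept to the model and set

$$X_i=[\,Y_i\ \ N^{-1/2}I_d\,],\qquad\ell_i=\|X_i\|^2=\|Y_i\|^2+\frac1N,\qquad q=\ln\frac{ek}{\rho}.$$

Then $\sum_iX_i^\top X_i=I$, $\sum_i\ell_i=\rho+1$, and $q\ge1$. Define

$$\pi_i=\min\big\{1,\ \max\{p+1024\ell_i,\ 1024q\ell_i\}\big\}.\tag{5}$$

Call client $i$ *sure* if $\pi_i=1$, and put $\omega_i=0$ in that case. Otherwise put $s_i=\pi_i/4$ and $\omega_i=\ell_i/s_i$. We write $\|z\|_\omega^2=\sum_i\omega_i\|z_i\|^2$ and $X\beta=(X_i\beta)_i$.

**Algorithm 1: Cross-Fitted Aggregation**

1. Put each client $i$ in $S$ with probability $\pi_i$ and give it a uniform label $a(i)\in\{1,2\}$, all independently.
2. For each $a\in\{1,2\}$, do the following with fresh randomness.
   - *Weights.* Sure clients get $u_i=u_i'=1$. Each other client in $S$ with label $a$ draws a pair of bits. The pairs $(1,1)$ and $(0,0)$ have probability $s_i/2$ each, and $(1,0)$ and $(0,1)$ have probability $(1-s_i)/2$ each. Let $(u_i,u_i')$ be this pair divided by $s_i$. All remaining weights are zero.
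   - *Partial fit.* Let $\hat G=\sum_iu_iX_i^\top X_i$, and let $\mathcal B$ be the span of its eigenvectors with eigenvalue below $1/2$. Let $\hat G^\dagger$ invert $\hat G$ on $\mathcal B^\perp$ and vanish on $\mathcal B$. Set $\beta^0=\hat G^\dagger\sum_iu_iX_i^\top x_i$.
   - *Completion.* Apply Lemma 2 of Appendix I to $\mathcal B$ and $z=x-X\beta^0$. Add its output to $\beta^0$ to obtain $\beta^1$.
   - *Correction.* Set $\hat\beta_a=\beta^1+\sum_iu_i'X_i^\top(x_i-X_i\beta^1)$.
3. Return
$$\hat x=\frac1N\sum_{i=1}^NX_i\hat\beta_{3-a(i)}+\frac1N\sum_{i\in S}\frac{x_i-X_i\hat\beta_{3-a(i)}}{\pi_i}.$$

The cohort consists of $S$ and the clients used by the two completions. None of these choices depends on $x$, so one communication round is enough.

### C. Aggregation by Client Elimination

Algorithm 2 starts from full participation and removes one client at a time. The weight of the removed client is passed to the others by regression. Below, $\mathbf 1=[I_d\ \cdots\ I_d]$ has one block for each remaining client, and subscripts denote $d\times d$ blocks.

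**Algorithm 2: Client Elimination**

1. Draw a uniform reference client $o$. Set $S=\{1,\dots,N\}$ and $W_i=I_d/N$.
2. While $n=|S|>M+3k+3$, do the following.
   - Let $P$ be the orthogonal projector on $(\mathbb R^d)^S$ whose kernel is spanned by the constant tuples and the tuples $(W_i(Y_i-Y_o)\theta)_{i\in S}$.
   - Draw $J\in S$ with probabilities $\mu_j\propto\lambda_{\min}(P_{jj})^2$.
   - Let $\Gamma$ be block diagonal, with $\Gamma_j=\mu_jP_{jj}^{-1}$ if $\mu_j>0$ and $\Gamma_j=0$ otherwise. Set
$$G=\mathbf 1(I-\Gamma P)^{-1},\qquad T=G-G_JP_{JJ}^{-1}P_{J\cdot}.$$
   - Replace each $W_i$ by $T_iW_i$ and remove $J$ from $S$.
3. Query $S\cup\{o\}$ and return $\hat x=x_o+\sum_{i\in S}W_i(x_i-x_o)$.

## IV. Theoretical Analysis

We state the guarantees of the two algorithms, prove the lower bound, and record a consequence for convergence. Table I summarizes the costs.

**TABLE I: Extra Clients Needed to Match the Oracle**

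| Method | Extra clients |
|---|---|
| Uniformly drawn cohort, worst case | $N-M$ |
| Pilot sample based on [9], [10] | $O(k+\sqrt{kM})$ |
| Algorithm 1 | $O(\rho\ln(ek/\rho))$ in expectation |
| Algorithm 2, $M\ge3$ | At most $3k+4$ |
| Any rule, worst case, $\rho\ge3$, $N\ge2Mk$ | $\Omega(\rho\ln(ek/\rho))$ |

### A. Bias and Variance

*Theorem 1 (Many Coefficients):* For every decay model, Algorithm 1 matches the oracle, and its expected cohort size is at most

$$M+C\rho\ln\frac{ek}{\rho},\qquad C=2058.$$

If $p\ge1024q\max_i\ell_i$, the bound improves to $M+C\rho$.

The proof is in Appendix I. We have not optimized $C$. For the coordinatewise model with $|\zeta_{ic}|\le B$, the cost is $O(B^2\ln(ed))$. This condition concerns only the cache, so the server can check it.

*Theorem 2 (Few Coefficients):* For every decay model and every $M\ge3$, Algorithm 2 matches the oracle with at most $M+3k+4$ clients.

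The proof is in Appendix II. For $Y_i=y_i$, it shows that $M+7$ clients attain the variance (3) of the coefficient (1), in any dimension.

### B. Lower Bound

The following results hold for all rules, including nonlinear ones.

*Lemma 1:* A rule that matches the oracle selects each client with probability at least $p$. If $V^*(x)=0$ and $\bar x\ne0$, its cohort meets $\{i:x_i\ne0\}$ almost surely.

*Proof:* Since $V^*(0)=0$, the rule returns zero on the zero input almost surely. It therefore returns zero almost surely on the event that the cohort misses the support of $x$. This proves the second claim.

Now let $x_i$ be a unit vector and let all other updates be zero. Taking $\theta=0$ gives $V^*(x)\le(1/p-1)/N^2$. If client $i$ is selected with probability $\pi$, the Cauchy–Schwarz inequality gives

$$N^{-2}=\|\mathbb E\hat x\|^2\le\pi\,\mathbb E\|\hat x\|^2\le\frac{\pi}{pN^2}.\qquad\square$$

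*Theorem 3 (Lower Bound):* Let $m,b\ge1$ be integers, let $k=m(2^b-1)$, and let $N\ge2k$. There is a cache in dimension $d=k$ whose coordinatewise model has $k$ coefficients and $\rho\le2m+1$, such that every rule matching the oracle has expected cohort size at least $M+mb-pk$.

*Proof:* Index both the first $k$ clients and the $k$ coordinates by pairs in $\{1,\dots,m\}\times(\mathbb F_2^b\setminus\{0\})$. The cached update of client $(g,v)$ has entry $1$ in coordinate $(g,c)$ if $\langle v,c\rangle=1$ in $\mathbb F_2$. All other cache entries are zero.

Each coordinate has $t=2^{b-1}\le N/2$ ones. After centering and normalizing, its squared entries are $(1-t/N)/t\le1/t$ at the ones and $t/(N(N-t))\le1/N$ elsewhere. Hence $\rho\le k/t+1\le2m+1$.

Let $x$ agree with the cache in coordinate $(g,c)$ and vanish in the other coordinates. Then $V^*(x)=0$ and $\bar x\ne0$. By Lemma 1, the cohort almost surely contains, for every $g$ and every $c\ne0$, a client $(g,v)$ with $\langle v,c\rangle=1$. The selected vectors in each group therefore span $\mathbb F_2^b$, so there are at least $b$ of them. Each of the other $N-k$ clients is selected with probability at least $p$. The expected size is thus at least $mb+p(N-k)$. $\square$

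With $b=1$, the lower bound on the cost is $k(1-p)$, so the linear order in Theorem 2 is necessary when only $k$ is specified. With $m=b=1$, one particular client must always be present. A uniformly drawn cohort of fewer than $N$ clients therefore cannot match the oracle, whatever estimate of (1) is used.

*Corollary 1:* Let $3\le\rho_0\le k_0$ and $N\ge2Mk_0$. Over all dimensions and all decay models with $k\le k_0$ and $\rho\le\rho_0$, the worst-case expected number of extra clients needed to match the oracle is

$$\Theta\!\left(\rho_0\ln\frac{ek_0}{\rho_0}\right).$$

*Proof:* The upper bound follows from Theorem 1, since $\rho\ln(ek_0/\rho)$ increases on $[1,k_0]$. For the lower bound, apply Theorem 3 with

$$m=\Big\lfloor\frac{\rho_0-1}2\Big\rfloor\ge\frac{\rho_0}5,\qquad b=\Big\lfloor\log_2\frac{k_0}m\Big\rfloor\ge\frac12\ln\frac{ek_0}{\rho_0}.$$

Then $k\le k_0$, $\rho\le\rho_0$, and $pk\le1/2\le mb/2$. $\square$

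### C. Convergence

Matching the oracle gives the usual SGD and SAGA guarantees [24] in a single run, with no coefficient to tune. We state this for one exact local gradient per round.

*Corollary 2:* Let $f=\frac1N\sum_if_i$, where each $f_i$ is $L$-smooth, and let $\Delta=f(w_0)-\inf f<\infty$. Set $w_{t+1}=w_t-\eta\hat x_t$ with $0<\eta\le1/L$, where $\hat x_t$ matches the oracle for $x_i=\nabla f_i(w_t)$ and $Y_i=y_{i,t}$. The server caches every gradient that it receives. Write $e_t=\frac1N\sum_i\mathbb E\|\nabla f_i(w_t)-y_{i,t}\|^2$ and $\mathcal G=\sum_{t<R}\mathbb E\|\nabla f(w_t)\|^2$.

1. If $\mathrm{TrVar}(\nabla f_i(w))\le\sigma_g^2$ for all $w$, then $\mathcal G/R\le2\Delta/(\eta R)+\eta L\sigma_g^2/M$.
2. If $\eta\le p\sqrt M/(4L)$, then $\mathcal G/R\le3\Delta/(\eta R)+4e_0/(pMR)$, with no bound on heterogeneity.

*Proof:* Let $\mathcal V$ be the sum of the expected aggregation variances over these $R$ rounds. Smoothness and unbiasedness give $\mathcal G\le2\Delta/\eta+\eta L\mathcal V$. Taking $\theta=0$ in (3) proves the first claim.

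Taking $\theta=1$ gives $\mathcal V\le\sum_{t<R}e_t/M$. By Lemma 1 and Minkowski's inequality,

$$\sqrt{e_{t+1}}\le(1-p/2)\sqrt{e_t}+\eta L\big(\mathbb E\|\hat x_t\|^2\big)^{1/2}.$$

Hence $e_{t+1}\le(1-p/2)e_t+2\eta^2L^2\mathbb E\|\hat x_t\|^2/p$. Summing gives $\mathcal V\le2e_0/(pM)+(\mathcal G+\mathcal V)/4$. Substituting this into the bound on $\mathcal G$ proves the second claim. $\square$

## V. Concluding Remarks

The best decay coefficients cannot in general be computed from a partial cohort. We have shown that a server that controls the cohort can nevertheless attain their variance. For large populations, the worst-case cost is of order $\rho\ln(ek/\rho)$ clients, and for the single coefficient of FedALL it is at most seven when $M\ge3$.

This study is theoretical and reports no experiments. The constant in Theorem 1 is large, and both algorithms need more server computation than averaging. The lower bound is a worst-case statement, so a particular cache may cost less. Sharp constants, and the case in which selected clients fail to respond, are not settled here.

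## Appendix I: Proof of Theorem 1

We use two published results.

*Fact 1 ([20, Lemmas 3.5.1 and 6.6.2]):* Let $Z_i$ be independent, centered, symmetric random matrices with $\|Z_i\|\le1/t$. Then

$$\mathbb E\operatorname{tr}\exp\Big(t\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(t^2\sum_i\mathbb EZ_i^2\Big).$$

*Fact 2 ([10, Theorem 1.1, Eq. (2)], with $m=4n$ and $\kappa=0$):* Let $V$ be an $n$-dimensional subspace of $L^2$ of a probability space. One can draw at most $4n$ points, independently of $f$, and compute $\tilde f\in V$ from the values of $f$ at these points, so that

$$\mathbb E\|f-\tilde f\|^2\le5\min_{v\in V}\|f-v\|^2.$$

For $n=1$, interpolation at one point drawn from the squared unit basis function already gives the factor $2$. The case $n=0$ needs no points.

*Lemma 2 (Completion):* Let $\mathcal B\subseteq\mathbb R^{k+d}$ be a subspace whose projection $\mathcal B'$ onto the first $k$ coordinates has dimension $k'$. Using $z_i$ for at most $4k'+1$ clients, chosen independently of $z$, one can compute $\gamma\in\mathbb R^{k+d}$ with

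$$\mathbb E\|z-X\gamma\|_\omega^2\le10\min_{\gamma'\in\mathcal B}\|z-X\gamma'\|_\omega^2.$$

*Proof:* If all $\omega_i$ vanish, take $\gamma=0$. Otherwise draw a client $j$ with probability proportional to $\omega_j$. Give each client–coordinate pair $(i,c)$ a mass proportional to $\omega_i$. Apply Fact 2 to the function $(z_i-z_j)_i$ and the space $\{((Y_i-Y_j)\theta)_i:\theta\in\mathcal B'\}$. If the fit has coefficients $\tilde\theta$, define $\gamma$ by $X_i\gamma=z_j+(Y_i-Y_j)\tilde\theta$.

Let $\gamma'\in\mathcal B$ have residual $e=z-X\gamma'$. Its first $k$ coordinates leave the residual $(e_i-e_j)_i$ in this regression. Finally, $\mathbb E_j\sum_i\omega_i\|e_i-e_j\|^2\le2\|e\|_\omega^2$. $\square$

Fix a label $a$. A client that is not sure lies in $S$ and has label $a$ with probability $2s_i$. Unconditionally, $s_iu_i$ and $s_iu_i'$ are therefore independent Bernoulli variables with mean $s_i$. So all the weights $u_i,u_i'$ are independent and have mean one. By (5),

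$$\ell_i|u_i-1|\le\omega_i,\qquad\ell_i\mathrm{Var}(u_i)\le\omega_i,\qquad\omega_i\le\bar\omega:=\frac1{256q}.\tag{6}$$

For every fixed $z$, it follows that

$$\mathbb E\Big\|\sum_i(u_i-1)X_i^\top z_i\Big\|^2\le\|z\|_\omega^2,\tag{7}$$

and the same holds for $u'$.

*Lemma 3 (Few Missed Directions):* The space $\mathcal B$ in Algorithm 1 satisfies $\mathbb Ek'\le\rho$.

*Proof:* Let $Q$ project onto the last $d$ coordinates. Put

$$B_i=X_i^\top X_i-\frac QN,\qquad Z=\sum_i(1-u_i)B_i,\qquad\bar u=\frac1N\sum_iu_i.$$

Then $\hat G=I-Z+(\bar u-1)Q$. If $\bar u\ge3/4$, we have $\hat G\succeq\frac34I-Z$. In that case $\dim\mathcal B$ is at most the number $K$ of eigenvalues of $Z$ above $1/4$. Since $k'\le k$ always,

$$\mathbb Ek'\le\mathbb EK+k\Pr(\bar u<3/4).$$

The matrix $B_i$ is a difference of two positive semidefinite matrices of norm at most $\ell_i$. Thus $\|B_i\|\le\ell_i$ and $B_i^2\preceq2\ell_i(X_i^\top X_i+Q/N)$. Its lower right block is zero, so

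$$\operatorname{tr}B_i^2=\|Y_i^\top Y_i\|_F^2+\frac2N\|Y_i\|_F^2\le2\ell_i\|Y_i\|_F^2.$$

By (6), $\mathbb EZ^2\preceq4\bar\omega I$ and $\operatorname{tr}\mathbb EZ^2\le2\bar\omega k$.

Take $t=8q$, so that $t\bar\omega\le1$. The matrix $t^2\mathbb EZ^2$ has eigenvalues in $[0,q]$ and trace at most $qk/2$. Let $\psi(s)=e^s-1-s\ge0$. Using $\mathbb EZ=0$, Fact 1, and convexity of the exponential on $[0,q]$, we get

$$\psi(2q)\,\mathbb EK\le\mathbb E\operatorname{tr}\psi(tZ)\le\operatorname{tr}\big(e^{t^2\mathbb EZ^2}-I\big)\le\frac k2e^q.$$

Since $\psi(2q)\ge e^{2q}/2$ for $q\ge1$, we have $\mathbb EK\le ke^{-q}$.

Because $\ell_i\ge1/N$, the scalars $(1-u_i)/N$ are bounded by $\bar\omega$ and have total variance at most $\bar\omega$. Fact 1 gives $\Pr(\bar u<3/4)\le e^{t^2\bar\omega-t/4}\le e^{-q}$. Hence $\mathbb Ek'\le2ke^{-q}=2\rho/e\le\rho$. $\square$

Let $\beta^*=\sum_iX_i^\top x_i$ and $r_i=x_i-X_i\beta^*$. These are the population least-squares fit and its residuals, so

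$$\sum_iX_i^\top r_i=0,\qquad\sigma^2:=\frac1N\sum_i\|r_i\|^2=\min_\theta\mathrm{TrVar}(x_i-Y_i\theta).\tag{8}$$

*Lemma 4 (Accuracy of the Fit):* The error $\delta_a=\hat\beta_a-\beta^*$ satisfies $\mathbb E\|\delta_a\|^2\le13\|r\|_\omega^2$.

*Proof:* Let $h=\sum_i(u_i-1)X_i^\top r_i$, and let $\Pi$ project onto $\mathcal B$. By (8), $\beta^0=(I-\Pi)\beta^*+\hat G^\dagger h$. The candidate $\gamma'=\Pi\beta^*$ in Lemma 2 therefore has residual $r-X\hat G^\dagger h$.

Since $\|\hat G^\dagger\|\le2$ and $\bar\omega\le1/256$, the $\omega$-norm of this residual is at most $\|r\|_\omega+\|h\|/8$. Lemma 2, (7), and Minkowski's inequality give

$$\mathbb E\|x-X\beta^1\|_\omega^2\le10(9/8)^2\|r\|_\omega^2\le13\|r\|_\omega^2.$$

Finally, $\delta_a=\sum_i(u_i'-1)X_i^\top(x_i-X_i\beta^1)$, and $u'$ is independent of $\beta^1$. Apply (7) once more. $\square$

*Proof of Theorem 1:* The two completions use at most $2(4\rho+1)\le10\rho$ clients in expectation. By (5), $\mathbb E|S|\le M+1024q(\rho+1)$. The factor $q$ can be dropped when $p\ge1024q\max_i\ell_i$. This proves both bounds on the cohort size.

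Put $v=1/p-1$ and $v_i=1/\pi_i-1$. Raising the probabilities from $p$ to $\pi_i$ creates the variance margin

$$\Lambda=\sum_i(v-v_i)\|r_i\|^2.$$

We show that this margin pays for the fitting error. If $i$ is not sure, then $v-v_i=(\pi_i-p)/(p\pi_i)\ge256\omega_i/p$. Together with Lemma 4, this gives

$$\|r\|_\omega^2\le\frac{p\Lambda}{256},\qquad\mathbb E\|\delta_a\|^2\le\frac{p\Lambda}{16}.\tag{9}$$

Let $\xi_i=\mathbb 1\{i\in S\}/\pi_i-1$. Then $N(\hat x-\bar x)=E_0-E_1-E_2$, where

$$E_0=\sum_i\xi_ir_i,\qquad E_a=\sum_{i:\,a(i)\ne a}\xi_iX_i\delta_a.$$

Condition on the labels, on the $\xi_i$ with label $a$, and on the fresh randomness of fit $a$. Then $\delta_a$ is fixed, while the other $\xi_i$ remain independent and centered, with variances $v_i$. Hence $\mathbb EE_a=0$. Since also $\mathbb EE_0=0$, the rule is unbiased. The same conditioning gives

$$\mathbb E\|E_a\|^2\le v\,\mathbb E\|\delta_a\|^2\le\frac\Lambda{16},\qquad\mathbb E\langle E_0,E_a\rangle=\mathbb E\langle g_a,\delta_a\rangle,$$

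where $g_a=\sum_{i:\,a(i)\ne a}v_iX_i^\top r_i$.

By (8), $\mathbb Eg_a=-\frac12\sum_i(v-v_i)X_i^\top r_i$. The map $z\mapsto\sum_iX_i^\top z_i$ is a contraction, so $\|\mathbb Eg_a\|^2\le\Lambda/(4p)$. The labels are independent and $v_i\ell_i\le\omega_i$, so

$$\mathbb E\|g_a-\mathbb Eg_a\|^2\le\frac14\sum_iv_i^2\ell_i\|r_i\|^2\le\frac{\|r\|_\omega^2}{4p}\le\frac\Lambda{4p}.$$

Thus $\mathbb E\|g_a\|^2\le\Lambda/(2p)$, and (9) gives $|\mathbb E\langle E_0,E_a\rangle|\le\Lambda/\sqrt{32}$. Combining the estimates,

$$N^2\,\mathbb E\|\hat x-\bar x\|^2\le\sum_iv_i\|r_i\|^2+\Big(\frac14+\frac4{\sqrt{32}}\Big)\Lambda\le v\sum_i\|r_i\|^2.$$

The variance is therefore at most $\frac{N-M}{MN}\sigma^2\le V^*(x)$. $\square$

## Appendix II: Proof of Theorem 2

Every elimination takes place at a size $n\ge M+3k+4\ge2k+8\ge10$.

*Lemma 5 (One Elimination):* Each step of Algorithm 2 is well defined. Conditionally on the past, $T_J=0$, $\mathbb ET=\mathbf 1$, and $Tz=\mathbf 1z$ for $z\in\ker P$. For every $z\in(\mathbb R^d)^S$ with mean $\bar z$,

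$$\mathbb E\|Tz-\mathbf 1z\|^2\le\frac n{(n-1)(n-2k-3)}\sum_{i\in S}\|z_i-\bar z\|^2.\tag{10}$$

*Proof:* Put $c=1-1/n$. The diagonal blocks are $P_{jj}=cI-H_{jj}$, where $H$ is an orthogonal projector of rank at most $k$. Write $\lambda_{\min}(P_{jj})=c(1-\tau_j)$. Then $0\le\tau_j\le1$ and $c\sum_j\tau_j\le k$. With $s=\sum_j\tau_j^2$,

$$\nu:=c\sum_j(1-\tau_j)^2\ge n-1-2k+cs\ge7,\qquad\mu_j=\frac{c(1-\tau_j)^2}\nu.$$

The eigenvalues of $\nu\Gamma_j$ lie in $[(1-\tau_j)^2,1-\tau_j]$. Hence $\|\Gamma P\|\le1/\nu$, and $G$ exists.

By construction, $T_J=0$ and $\mathbb ET=G-G\Gamma P=\mathbf 1$. Both $G-\mathbf 1=G\Gamma P$ and $T-G$ vanish on $\ker P$. Bounding the variance by the second moment about $Gz$ gives

$$\mathbb E\|Tz-\mathbf 1z\|^2\le\sum_{j:\,\mu_j>0}\mu_j\|G_jP_{jj}^{-1}(Pz)_j\|^2\le\frac{\max_j\|G_j\|^2}{c\nu}\|Pz\|^2.\tag{11}$$

It remains to bound $\|G_j\|$. Let $D=I-\nu\Gamma$. Its blocks satisfy $0\preceq D_j\preceq2\tau_jI$, so $\|\mathbf 1D\|\le2\sqrt s$. Since $\mathbf 1P=0$, the matrix $A=G-\mathbf 1$ satisfies

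$$A=-\frac1\nu\mathbf 1DP+A\Gamma P.$$

Therefore $\|A\|\le2\sqrt s/(\nu-1)$, and

$$G_j=\Big(I-\frac{D_jP_{jj}}\nu\Big)-\frac1\nu\sum_{l\ne j}D_lP_{lj}+(A\Gamma P)_j.$$

We bound the three terms in turn.

- The matrix $D_jP_{jj}=P_{jj}-\nu\mu_jI$ lies between $0$ and $I$, so the first term has norm at most $1$.
- Since $\sum_{l\ne j}P_{jl}P_{lj}=P_{jj}-P_{jj}^2\preceq I/4$, the second has norm at most $\sqrt s/\nu$.
- The third has norm at most $2\sqrt s/(\nu(\nu-1))\le\sqrt s/(3\nu)$.

Thus $\|G_j\|\le1+4\sqrt s/(3\nu)$. Using $(1+t)^{-2}\ge1-2t$ and $c\ge0.9$,

$$\frac\nu{\max_j\|G_j\|^2}\ge n-1-2k+0.9s-\frac83\sqrt s\ge n-2k-3.$$

Insert this into (11), and note that $\|Pz\|^2\le\sum_i\|z_i-\bar z\|^2$. $\square$

*Proof of Theorem 2:* If $N\le M+3k+3$, the output is exactly $\bar x$. Otherwise, condition on $o$. By Lemma 5, each $W_i$ is a martingale, with value zero after client $i$ is removed. So $\hat x$ is unbiased. The sum $\sum_iW_i(Y_i-Y_o)$ never changes. With $r_i$ and $\sigma^2$ as in (8), we have $\bar r=0$ and

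$$\hat x-\bar x=\sum_iW_i(r_i-r_o)+r_o.$$

When $n$ clients remain, let $F_n$ be the mean squared norm of the right-hand side, and let $U_n=\mathbb E\sum_i\|W_i(r_i-r_o)\|^2$. Put

$$\kappa=2k+2,\qquad m=n-\kappa,\qquad N'=N-\kappa,\qquad b=\|r_o\|^2.$$

Applying (10) to tuples supported on one client gives $U_{n-1}\le U_n\,m/(m-1)$. Since $U_N=(\sigma^2+b)/N$,

$$U_n\le\frac{N'(\sigma^2+b)}{Nm}.$$

Next apply (10) to $z_i=W_i(r_i-r_o)$. Here $\mathbb E\|\sum_iz_i\|^2=b+F_n$, and martingale increments are orthogonal. Hence

$$F_{n-1}\le F_n+\frac{nU_n-b-F_n}{(n-1)(m-1)}.\tag{12}$$

We claim that $F_n\le\sigma^2\phi_n+b\chi_n$, where

$$\phi_n=\frac{N-n}{(N-1)m},\qquad\chi_n=\frac{\kappa(N-n)}{2Nm(m+1)}.$$

This holds at $n=N$. The right-hand side of (12) increases with $F_n$ and $U_n$, so it suffices to check the coefficients of $\sigma^2$ and $b$. For the first,

$$\frac{nN'}{Nm}-\phi_n\le\frac{(n-1)N'}{(N-1)m}=(n-1)(m-1)(\phi_{n-1}-\phi_n).$$

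For the second, $n-1\ge m+1$ gives

$$\frac{nN'}{Nm}-1=\frac{\kappa(N-n)}{Nm}\le(n-1)(m-1)(\chi_{n-1}-\chi_n).$$

The claim follows by downward induction.

At the end, $n=M+3k+3$ and $m=M+k+1$. Averaging over $o$ replaces $b$ by $\sigma^2$, so

$$\mathbb E\|\hat x-\bar x\|^2\le\sigma^2\,\frac{N-M}{N-1}\cdot\frac{m+k+2}{m(m+1)}.$$

Since $M(m+k+2)=m(m+1)-(k+1)(k+2)$, the last factor is at most $1/M$. The variance is therefore at most $V^*(x)$. $\square$
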